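# Minimax Group Regret of Vehicles That Can Talk Only to Nearby Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**—Connected vehicles can share experience only when they are close, and the policy being learned decides where they are. We determine the cost of this coupling in tabular episodic Markov Decision Processes (MDPs) with horizon $H$, at most $S$ states per step, $A$ actions and known rewards. States have known positions, and vehicles move at most one unit per step. In an open stream, $n$ vehicles enter at each of $W$ steps, drive one episode each, and communicate only within distance $d$. For $d\ge2$, our decentralized algorithm `MA-RELAY` has expected group regret
$$\tilde O\big(\sqrt{H^3SAnW}+H^2n+H^2SW/d^2+H^3S^2A\big).$$
In the worst case over MDPs and geometries, each of the first three terms, capped at the trivial bound $HnW$, is necessary up to logarithms. For the third term this requires $d$ to be at most $H$ divided by a logarithm. In that regime, long streams have a critical density $n\approx HS/d^2$, below which no algorithm learns. For $d<2$, the worst-case regret is linear at every density. If instead $I=nH$ vehicles with staggered starts drive $K$ laps of a closed loop, range two gives regret $\tilde O(\sqrt{H^3SAIK}+HI+H^4S^2A)$. Apart from the last term and logarithms, a central server cannot do better.

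**Index Terms**—Connected autonomous vehicles, multi-agent model-based reinforcement learning, limited communication range, group regret.

## I. Introduction

Connected Autonomous Vehicles (CAVs) that face the same unknown dynamics can learn faster by sharing samples. Wen *et al.* [1] study model-based Reinforcement Learning (RL) in which sharing is limited to a range $d$. Their group regret bound grows with the square root of the clique covering number of the communication graph, and their experiments show that the benefit of a longer range saturates. This raises the question of how much range is really needed, and what is lost with less.

A bound in terms of a given graph cannot answer this question, because the vehicles produce the graph by driving. A route that the fleet abandons can no longer carry messages. Moreover, real traffic is open: a vehicle that sees the consequence of a decision drives on and may never return. Without infrastructure, everything the fleet knows must be stored in the traffic itself and must travel against its flow.

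We determine the minimax regret in this setting, up to logarithms and one additive term that is independent of the number of vehicles. Let $n$ vehicles enter per step for $W$ steps, and let $N=nW$. The regret has three parts:
$$
\underbrace{\sqrt{H^3SAN}}_{\text{statistics}}\;+\;\underbrace{H^2n}_{\text{latency}}\;+\;\underbrace{H^2SW/d^2}_{\text{connectivity}}. \tag{1}
$$
The first is the regret of a single learner who drives all $N$ episodes. The second amounts to losing one episode for each of the $Hn$ vehicles that fit on the road. Only the third depends on the range, and it is linear in time. Our contributions are as follows.

- We give a decentralized algorithm with closed-form updates and messages of polynomial size. For every $d\ge2$, it attains (1) up to logarithms and an additive $H^3S^2A$ (Theorem 1). Its planning rule passes credit backward from state to state, and the delays of these messages cancel in a telescoping product.
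- We show that all three terms, capped at $HN$, are necessary in the worst case, the third for $d\le H/O(\log(SAHN))$. We also show that no algorithm learns on a straight road when $d<2$ (Theorem 3).
- For a closed loop with $I=nH$ vehicles and staggered starts, we remove the connectivity term at the price of an additive $\tilde O(H^4S^2A)$ (Theorem 2). No clique covering number appears, and range two already suffices.

We use the episodic formulation of the experiments in [1], rather than the average-reward formulation of its analysis. As in that analysis, vehicles evolve independently given their actions.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $H,S,A$ | Horizon, states per layer, actions |
| $n,W,N$ | Vehicles per wave, number of waves, $N=nW$ |
| $d$ | Communication range |
| $\pi_k$ | Policy planned for wave $k$ |
| $\mathcal L_k$ | States with a working station at wave $k$ |
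| $R$ | Optimistic reference value |
| $x_k,\nu_k,p_k$ | Planned flow, credit, price |

Section II reviews related work, and Section III states the model. Sections IV and V present and analyze `MA-RELAY`. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

### A. Cooperative Reinforcement Learning

The closest works are [1] and Lidard *et al.* [2], whose bounds use clique covers of the agents' communication graph. With a server, regret guarantees are known for parallel average-reward learning [3], and the minimax leading term is known for federated episodic learning [4]. Xu [5] studies bandits with arriving and departing agents, assuming complete communication among the active ones. These analyses do not treat the communication graph as something the learner controls and must maintain.

### B. Sequential, Batched and Delayed Learning

For one agent, the minimax regret has order $\sqrt{H^3SAN}$ up to logarithms [6]–[8]. When policies are fixed during an episode, about $H$ batches are necessary and sufficient, up to logarithms [9], [10]. Accordingly, the bound of [11] for a feedback delay of $I$ episodes has an additive term of order $H^2I$. Our term $HI$ is smaller because vehicles start at different times and receive messages during an episode.

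We borrow reference values from [12]. Reducing optimism according to pending samples is an idea from [13].

### C. Distributed Exploration and Mobile Networks

Dereniowski *et al.* [14] explore a deterministic graph by launching a group of agents at every step, and they analyze it with a telescoping product over the groups. Lemma 5 develops this idea for stochastic transitions and rewards. Our credit rule is related to Holland's bucket brigade [15] and to proportional response dynamics [16].

Emulating a fixed processor with passing mobile nodes is due to Dolev *et al.* [17]. Density conditions for information to persist in a region appear in [18]. In those works the motion is given, whereas here the learner must generate the traffic that preserves its memory.

## III. Preliminaries and System Model

### A. Preliminaries

The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$, and there are $A$ actions. Playing a pair $z=(s,a)$ with $s\in\mathcal S_h$ yields a known reward $r(z)\in[0,1]$. If $h<H$, the next state is drawn from an unknown distribution $P(\cdot|z)$ on $\mathcal S_{h+1}$. If $h=H$, the episode ends and we set $P(\cdot|z)=0$.

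We write $Pv(z)=\sum_{s'}P(s'|z)v(s')$. The value of a Markov policy $\pi$ is $V^\pi$, and the optimal value is $V^*$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of
$$\iota=\log(8S^2AH^3N^3).$$

### B. System Model

**Assumption 1 (Bounded speed).** Each state has a known position in a metric space, called the *geometry*. Whenever $P(s'|s,a)>0$, we have $\mathrm{dis}(s,s')\le1$.

**Assumption 2 (Limited range).** In each time step, vehicles observe their states, exchange one round of simultaneous messages with all vehicles within distance $d$, and then act. They share a clock and know all parameters except $P$. There is no other channel.

In an **open stream**, wave $k\in\{1,\dots,W\}$ consists of $n$ new vehicles that start at $s_1$ at time $k$. It is therefore in layer $h$ at time $k+h-1$. After its last action, a vehicle parks at its last state, where it may still communicate.

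In a **closed loop**, every state of $\mathcal S_H$ is within distance one of $s_1$, and the vehicles of wave $k$ return to $s_1$ as wave $k+H$. There are $I=nH$ vehicles with $K$ episodes each, so $W=HK$ and $N=IK$.

In both cases, the group regret is
$$\mathrm{Regret}_G=NV^*(s_1)-\mathbb E[\text{total reward of all vehicles}].$$

## IV. The `MA-RELAY` Algorithm

Let $d\ge2$. In Sections IV and V we divide rewards by $H$, so that values lie in $[0,1]$. The theorems are stated in the original units. We assume $W\ge H$, since otherwise any algorithm has regret at most $H^2n$. Set
$$
w=\min\Big\{H,\Big\lfloor\frac{d+4}{6}\Big\rfloor\Big\},\quad \tau=\frac{7W\iota}{w},\quad \alpha=\frac1{SAH^2W},\quad \eta=\frac1{16H}.
$$

### A. Storing Knowledge in the Traffic

The algorithm plans one Markov policy $\pi_k$ for each wave. Each vehicle of wave $k$ independently follows $\pi_k$ with probability $1/2$. Otherwise it follows $\pi_{\min\{J,k\}}$, with $J$ uniform on $\{1,\dots,W\}$. This replay keeps old routes populated. Over the whole stream, each policy is followed by at most $3n/2$ vehicles in expectation.

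*Checkpoints.* The states in layers $1,w+1,2w+1,\dots$ are called checkpoints. A checkpoint $c$ in layer $h_c$ *covers* the states in layers $h_c,\dots,h_c+w-1$ that are within distance $w-1$ of $c$. Every state on a trajectory is covered by the latest checkpoint on that trajectory.

Vehicles keep a counter for each checkpoint. The visitors from wave $k$ take over the counter from the latest earlier visitors, provided those belong to one of the $w$ preceding waves. Otherwise they reset it to zero. They then add their own number. The checkpoint becomes *certified* when its counter reaches $\tau$. The state $s_1$ is certified by wave 1, regardless of the count.

Let $\mathcal L_k$ be the set of states covered by checkpoints that were certified by waves before $k$. These sets increase with $k$.

*Stations.* A station is a virtual processor attached to a state. The *crew* of $s\in\mathcal S_h$ for wave $k$ consists of the vehicles of waves $k-w+1,\dots,k$ that have visited a checkpoint covering $s$ and found it certified. At time $k+h-1$, the crew performs the station's $k$-th update if $s\in\mathcal L_k$, and otherwise creates an empty station. In the next step, it broadcasts the station's memory. Every vehicle also broadcasts its current state and latest transition.

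The $k$-th update at $s$ uses the station's own memory, the transitions that wave $k-1$ made from $s$, and the broadcasts of stations within distance one. At that moment:

- stations in layer $h-1$ have completed their $k$-th update;
- stations in layer $h+1$ exist exactly at the states of $\mathcal L_{k-1}$, and have completed their $(k-2)$-th update or have just been created.

A station stores all the distributions $\pi_j(\cdot|s)$ that it has computed. For $s\notin\mathcal L_k$, the distribution $\pi_k(\cdot|s)$ is uniform.

### B. Learning the Dynamics Model

Phase $i=1,2,\dots$ consists of $2H$ *idle* waves, whose policies are uniform, followed by $2^iH$ *learning* waves. The last phase may be cut short. Fix a phase, and let $\mathcal J=\{k_1,\dots,k_2\}$ be its learning waves.

The phase uses a fixed reference function $R$ with values in $[0,1]$. Initially $R(s)=(H-h+1)/H$ on $\mathcal S_h$, and states without a station keep this value. We call $R$ *valid* if
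$$R(s)\ge r(z)+PR(z)\qquad\text{for all }z=(s,a). \tag{2}$$
The initial reference is valid, and validity implies $R\ge V^*$.

Let $k\in\mathcal J$, $s\in\mathcal L_k$ and $z=(s,a)$. Let $M_k(z)$ count the transitions from $z$ made by waves $j\in\mathcal J$ with $j<k$ and $s\in\mathcal L_j$. Let $\hat P_k(\cdot|z)$ be their empirical distribution, and let $\hat\sigma_k^2(z)$ be the variance of $R$ under it. Both are zero in layer $H$. Omitting the argument $z$, define
$$
\underline P_k(s'|z)=\max_j\ \mathbb 1\{s'\in\mathcal L_{j-1}\}\,\frac{\big(\hat P_j(s'|z)-\iota/(\eta M_j)\big)^+}{1+\eta}, \tag{3}
$$
$$
\bar q_k=\min\Big\{1,\ \min_j\Big[r+\hat P_jR+2\hat\sigma_j\sqrt{\iota/M_j}+4S\iota/M_j\Big]\Big\}. \tag{4}
$$
Here $j$ ranges over the learning waves $j\le k$ of the phase with $M_j\ge1$. If there is none, then $\underline P_k=0$ and $\bar q_k=1$.

Thus $\underline P_k$ is a lower estimate of the dynamics that increases with $k$, while $\bar q_k$ decreases. The optimistic reward
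$$g_k=(\bar q_k-\underline P_kR)^+$$
compensates for the probability mass missing from $\underline P_k$.

### C. Planning and Control with Learned Dynamics

Each station computes a planned inflow $m_k(s)$ and splits it into flows $x_k(z)$. We set $x_k(s,a)=0$ if $k\notin\mathcal J$ or $s\notin\mathcal L_k$. For $k\in\mathcal J$ and $s\in\mathcal L_k$, let
$$
m_k(s)=\alpha+n\,\mathbb 1\{s=s_1\}+\sum_{z'}x_k(z')\underline P_k(s|z'). \tag{5}
$$
The inflow is split in proportion to the *credit* earned two waves earlier:
$$
\nu_k(z)=\alpha+x_{k-2}(z)\,q_{k-2}(z),\qquad \nu_k(s)=\sum_a\nu_k(s,a), \tag{6}
$$
$$
\pi_k(a|s)=\frac{\nu_k(s,a)}{\nu_k(s)},\qquad x_k(s,a)=m_k(s)\pi_k(a|s),\qquad p_k(s)=\frac{\nu_k(s)}{m_k(s)}. \tag{7}
$$
The product in (6) is zero when $x_{k-2}(z)=0$. The *price* $p_k(s)$ is the credit that $s$ pays backward per unit of inflow. One unit of flow through $z$ earns
$$
q_k=\rho_kg_k+\underline P_kp_k,\qquad\text{where}\quad \rho_k=\frac{Y_{k-1}}{Y_{k+1}},\quad Y_k=1+\sum_{j<k}x_j. \tag{8}
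$$
The factor $\rho_k\le1$ damps optimism when the planned flow is large compared with past flow. The prices needed for $q_k$ arrive exactly in time for the $(k+2)$-th update.

At the end of the phase, the reference is replaced by
$$
R'(s)=\min\Big\{R(s),\ \max_a\big[g_{k_2}+\underline P_{k_2}R'\big](s,a)\Big\}\qquad(s\in\mathcal L_{k_2}), \tag{9}
$$
and $R'(s)=R(s)$ elsewhere. This backward recursion runs during the next idle waves.

**Algorithm 1: `MA-RELAY`, $k$-th update at $s\in\mathcal L_k\cap\mathcal S_h$**

1. Read the neighboring stations' broadcasts and the transitions of wave $k-1$ from $s$.
2. If $k$ is a learning wave, compute (3)–(7), using the stored quantities of wave $k-2$ in (8).
3. If $k$ is idle, let $\pi_k(\cdot|s)$ be uniform. If moreover $k=k_2+1+2(H-h)$, where $k_2$ ends the previous phase, compute $R'(s)$ by (9).
4. Store $\pi_k(\cdot|s)$. The vehicles at $s$ evaluate the same update and act according to their chosen policies.

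## V. Regret Bound of `MA-RELAY`

### A. Survival of the Stations

We analyze the *ideal process*, in which certification is permanent and stations never disappear. In this process, $\mathcal L_k$, $\pi_k$ and all quantities in (3)–(8) with index $k$ are functions of the trajectories of waves before $k$. Given those trajectories, the $n$ trajectories of wave $k$ are independent and identically distributed. We may therefore reveal the process wave by wave.

Let $\mu_k(\cdot)$ be the probability that $\pi_k$ visits a given state or pair. For a checkpoint $c$, let $U_k(c)$ be the number of visits by waves $1,\dots,k$, and put $F_k(c)=n\sum_{j\le k}\mu_j(c)$. Let $\sigma^2(z)$ be the variance of $R$ under $P(\cdot|z)$. Define $\mathcal E$ as the event that the following statements hold throughout.

- **(E1)** If $M_k\ge1$, then $|\hat P_k-P|\le\sqrt{2P\iota/M_k}+\iota/M_k$ entrywise, and $|(\hat P_k-P)R|\le\sigma\sqrt{2\iota/M_k}+\iota/M_k$.
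- **(E2)** $M_k(z)\ge\frac n4\sum_j\mu_j(z)-\iota$, where the sum is over the waves counted in $M_k(z)$.
- **(E3)** $\frac14F_k(c)-\iota\le U_k(c)\le3F_k(c)+\iota$.
- **(E4)** If $F_k(c)\ge2W\iota/w$ and $k+w\le W$, then one of the waves $k+1,\dots,k+w$ visits $c$.

**Lemma 1.** $\Pr(\mathcal E)\ge1-1/(H^2N)$.

*Proof.* The reference is fixed before the learning waves of a phase. Whether a transition is counted is decided before its outcome is drawn. Hence the counted successors of $z$ form an initial segment of an i.i.d. sequence. Bernstein's inequality, applied at each sample size up to $N$, gives (E1).

The conditional mean number of visits by wave $j$ is at least $n\mu_j/2$. For a checkpoint, these means sum to at most $3F_k/2$ over $j\le k$. Lemma 7 in the Appendix gives (E2) and (E3).

By replay, every wave after $k$ has conditional mean at least $F_k(c)/(2W)$ at $c$. So $w$ such waves all miss $c$ with probability at most $e^{-wF_k(c)/(2W)}$, which gives (E4).

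In total there are at most $8S^2AHN^2$ one-sided failure events, each of probability at most $e^{-\iota}$. ∎

Let $\gamma_k$ be the probability that an episode under $\pi_k$ visits a state outside $\mathcal L_{k+1}$.

**Lemma 2.** On $\mathcal E$, the vehicles reproduce the ideal process, and
$$n\sum_{k=1}^W\gamma_k\le C\iota SHW/d^2. \tag{10}$$

*Proof.* Suppose wave $k_c$ certifies $c\ne s_1$. Then $U_{k_c}(c)\ge\tau$, so (E3) gives $F_{k_c}(c)\ge2W\iota/w$. By (E4), the counter of $c$ is never reset afterward. Also, for every $k\in[k_c,W]$, some wave in $[\max\{k_c,k-w+1\},k]$ visits $c$. The same is trivially true of $s_1$. Thus every $s\in\mathcal L_{k+1}$ has a nonempty crew for wave $k$.

When the crew acts, each member was at a checkpoint covering $s$ at most $2w-2$ steps earlier. It is therefore within $3w-3$ of $s$, and within $3w-2$ of $s$ one step later. At that later time, the crews of all states within distance one of $s$, and the vehicles at those states, are also within $3w-2$ of $s$. Since $6w-4\le d$, they all receive the broadcast.

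Transition reports and counters travel no farther. A state from which nothing is heard has no station. Induction over time now shows that every update receives its correct inputs.

For (10), suppose that $c$ is still uncertified after wave $k$. We claim that $F_k(c)\le12\tau$. Let $k_0\le k$ be the first wave with $F_{k_0}(c)\ge2W\iota/w$. If there is none, the claim is immediate. By (E3), $U_{k_0-1}(c)\le\tau$. By (E4), the counter includes all visits by waves $k_0,\dots,k$, so these number fewer than $\tau$. Hence $U_k(c)\le2\tau$, and (E3) proves the claim.

An episode that leaves $\mathcal L_{k+1}$ passes through a checkpoint that is uncertified after wave $k$. There are at most $SH/w$ checkpoints other than $s_1$. Thus $n\sum_k\gamma_k\le12\tau SH/w$. If $w<H$, then $w\ge d/8$, and (10) follows. If $w=H$, then $s_1$ is the only checkpoint and the sum is zero. ∎

### B. Analysis of One Phase

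In this subsection we work on $\mathcal E$, in a phase whose reference $R$ is valid. Sums over $k$ run over $\mathcal J$. Let $\tilde\mu_k(z)\le\mu_k(z)$ be the probability that $\pi_k$ plays $z$ having visited only states of $\mathcal L_{k-1}$ so far.

**Lemma 3.** The following statements hold.

(a) $\underline P_k\le P$, and $x_k\le n\tilde\mu_k+f_k$ for functions $f_k\ge0$ with $\sum_{k,z}f_k(z)\le1$.

(b) For $z=(s,a)$ with $s\in\mathcal L_k$, and for $s'\in\mathcal L_{k-1}$,
$$
(P-\underline P_k)(s'|z)\le\frac{P(s'|z)}{8H}+\frac{CH\iota}{Y_k},\qquad
0\le\bar q_k-r-PR\le C\sigma\sqrt{\frac{\iota}{Y_k}}+\frac{CS\iota}{Y_k}.
$$
In particular, $g_k=\bar q_k-\underline P_kR\in[0,1]$.

(c) $R'$ is valid, and $R'\le R$.

*Proof.* By (E1) and the AM–GM inequality, for every $t\in(0,1/2]$ we have
$$|\hat P_k-P|\le tP+\iota/(tM_k). \tag{11}$$
Taking $t=\eta$ gives $\underline P_k\le P$. For $s'\in\mathcal L_{k-1}$, it also gives $P-\underline P_k\le2\eta P+2\iota/(\eta M_k)$.

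Define $f_k(s,a)=\pi_k(a|s)\big[\alpha+\sum_{z'}f_k(z')P(s|z')\big]$ recursively over layers. Induction using (5) gives $x_k\le n\tilde\mu_k+f_k$. The total of $f_k$ in each layer is at most $\alpha SH$. This proves (a).

A variance is the minimum over constants of the mean squared deviation. So (11) with $t=1/2$ gives
$$\sigma^2\le2\hat\sigma_k^2+4S\iota/M_k,\qquad \hat\sigma_k^2\le\tfrac32\sigma^2+2S\iota/M_k.$$
Together with (E1), the first inequality shows that each bracket in (4) is at least $r+PR$. The second shows that the $k$-th bracket exceeds $r+PR$ by at most $C\sigma\sqrt{\iota/M_k}+CS\iota/M_k$. Validity gives $r+PR\le1$.

It remains to replace $M_k$ by $Y_k$. By (a) and (E2), $Y_k\le4M_k+6\iota$. If $M_k\ge\iota$, then $Y_k\le10M_k$. Otherwise $Y_k\le10\iota$, and the upper bounds in (b) are trivial. This proves (b).

Clearly $R'\le R$, so $R(s)\ge r+PR'$ for every action. Moreover,
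$$g_{k_2}+\underline P_{k_2}R'=\bar q_{k_2}-\underline P_{k_2}(R-R')\ge r+PR-P(R-R')=r+PR'.$$
Both terms of the minimum in (9) are therefore at least $r+PR'$, which proves (c). ∎

The next lemma says that credit is conserved as it travels backward. For the analysis only, we also define $\nu_k$ by (6) for $k=k_2+1,k_2+2$ and states in $\mathcal L_{k_2}$.

**Lemma 4.** Every credit satisfies $\alpha\le\nu_k(z)\le3Hn$, and
$$n\sum_kp_k(s_1)\le1+\sum_{k,z}x_k(z)\rho_k(z)g_k(z). \tag{12}$$

*Proof.* Let $\Phi_{k,h}$ be the total credit $\sum_s\nu_k(s)$ in layer $h$, with $\Phi_{k,H+1}=0$. By (5), a state $s'\ne s_1$ pays its predecessors $(m_k(s')-\alpha)p_k(s')\le\nu_k(s')$. Hence, for $k\in\mathcal J$,
$$\Phi_{k+2,h}\le\alpha SA+\sum_{z\text{ in layer }h}x_k\rho_kg_k+\Phi_{k,h+1}.$$
For the first two learning waves, $\Phi_{k,h}\le\alpha SA$.

The flow in a layer is at most $n+1$, so $\Phi_{k,h}\le H(n+2)\le3Hn$. Summing the recursion over waves and layers bounds $\sum_k\Phi_{k,1}$ by the right side of (12). Finally, $\Phi_{k,1}=(n+\alpha)p_k(s_1)$. ∎

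A price can be far from the value of its state, because it divides old credit by new flow. The key fact is that these errors cancel in the geometric mean over waves. The total logarithmic loss is only $4\iota$ per layer, however many states the layer contains.

**Lemma 5.** Let $s\in\mathcal S_h$ with $R'(s)>0$, and let $j\in\mathcal J$ with $s\in\mathcal L_j$. Then
$$\sum_{k=j}^{k_2}\log\frac{p_k(s)}{R'(s)}\ge-4(H-h+1)\iota. \tag{13}$$

*Proof.* We use backward induction on $h$, simultaneously for all $j$. Let $z=(s,a)$ attain the maximum in (9). The quantity
$$g_k+\underline P_kR'=\bar q_k-\underline P_k(R-R')$$
is nonincreasing in $k$. Together with Lemma 3, this gives, for $j\le k\le k_2$,
$$\underline P_kR'(z)\le R'(s)\le g_k(z)+\underline P_kR'(z). \tag{14}$$

Define the weights $\theta_k(s')=\underline P_k(s'|z)R'(s')/R'(s)$. They are nondecreasing in $k$. By (14), they sum to at most one, and $g_k(z)/R'(s)\ge1-\sum_{s'}\theta_k(s')$. Omitting terms of weight zero, we obtain
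$$
\frac{q_k(z)}{R'(s)}\ge\rho_k(z)\Big[1-\sum_{s'}\theta_k(s')+\sum_{s'}\theta_k(s')\frac{p_k(s')}{R'(s')}\Big].
$$
Put $\psi_k(s')=\log\big(p_k(s')/R'(s')\big)$. Concavity of the logarithm yields
$$\log\frac{q_k(z)}{R'(s)}\ge\log\rho_k(z)+\sum_{s'}\theta_k(s')\psi_k(s'). \tag{15}$$

Fix $s'$, and let $j'\ge j$ be the first wave with $\theta_{j'}(s')>0$, if there is one. Then $s'\in\mathcal L_{j'}$. Treating $\theta_{j'-1}(s')$ as zero, summation by parts and the induction hypothesis give
$$
\sum_{k=j'}^{k_2}\theta_k\psi_k=\sum_{l=j'}^{k_2}(\theta_l-\theta_{l-1})\sum_{k=l}^{k_2}\psi_k\ge-4(H-h)\iota\,\theta_{k_2}(s').
$$
After summing over $s'$, the last term of (15) contributes at least $-4(H-h)\iota$. For $h=H$, that term is absent. Since $1\le Y_k\le3N$, the sum of $\log\rho_k(z)$ telescopes to at least $-2\iota$.

Finally, (6) and (7) imply
$$p_k(s)=\frac{\nu_k(z)}{x_k(z)}\ge q_k(z)\,\frac{\nu_k(z)}{\nu_{k+2}(z)}.$$
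By Lemma 4, any ratio of two credits is at most $3Hn/\alpha\le e^{\iota}$. So the logarithms of the last factors also telescope to at least $-2\iota$. Adding the three contributions proves (13). ∎

Write $V^k=V^{\pi_k}$, and define
$$
\epsilon=(R-V^*)(s_1),\quad \epsilon'=(R'-V^*)(s_1),\quad \Delta=n\sum_k(V^*-V^k)(s_1).
$$
All three are nonnegative.

**Lemma 6.** We have
$$
n|\mathcal J|\epsilon'+\tfrac78\Delta\le\tfrac18n|\mathcal J|\epsilon+3n\sum_k\gamma_k+C\Big(\iota\sqrt{SAHn|\mathcal J|}+\iota Hn+\iota^2H^2S^2A\Big).
$$

*Proof.* Apply Lemma 5 at $s_1$ with $j=k_1$, and use $y\ge1+\log y$. This gives $\sum_kp_k(s_1)\ge|\mathcal J|R'(s_1)-4H\iota$, which is also trivially true if $R'(s_1)=0$. By (12),
$$n|\mathcal J|R'(s_1)\le\sum_{k,z}x_k\rho_kg_k+4\iota Hn+1. \tag{16}$$

Now write
$$g_k=r+(P-\underline P_k)V^k+(P-\underline P_k)(R-V^k)+(\bar q_k-r-PR).$$
Since $0\le R-V^k\le1$, Lemma 3 bounds $g_k(z)$ by a sum of four nonnegative terms:
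$$
\big[r+(P-\underline P_k)V^k\big]+\frac{P(R-V^k)}{8H}+C\Big[\sigma\sqrt{\frac\iota{Y_k}}+\frac{SH\iota}{Y_k}\Big]+\sum_{s'\notin\mathcal L_{k-1}}P(s'|z).
$$
We sum each of them against $x_k\rho_k$.

*First term.* Use $\rho_k\le1$. The Bellman equation for $\pi_k$ and (5) give
$$
\sum_zx_k\big[r+PV^k-\underline P_kV^k\big]=\sum_{s\in\mathcal L_k}m_k(s)V^k(s)-\sum_{s\in\mathcal L_k\setminus\{s_1\}}(m_k(s)-\alpha)V^k(s).
$$
This is at most $nV^k(s_1)+\alpha SH$. The total over waves is at most $n\sum_kV^k(s_1)+1$.

*Second term.* By (2), $R-V^k$ is a supermartingale along an episode under $\pi_k$. Its mean in each layer is thus at most $(R-V^k)(s_1)$. By Lemma 3(a), the total is at most $\frac18(n|\mathcal J|\epsilon+\Delta)+1$.

*Third term.* Along an episode $(s_h,z_h)_{h\le H}$ under any policy, (2) gives
$$
\sum_h\mathbb E\,\sigma^2(z_h)\le\sum_h\mathbb E\big[R(s_h)^2-(PR(z_h))^2\big]\le2\sum_h\mathbb E\big[R(s_h)-PR(z_h)\big]\le2.
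$$
Hence $\sum_{k,z}x_k\sigma^2\le2n|\mathcal J|+1$. Also, for each $z$,
$$\sum_k\frac{x_k\rho_k}{Y_k}\le\sum_k\frac{Y_{k+1}-Y_k}{Y_{k+1}}\le\iota.$$
By Cauchy–Schwarz, the total is at most $C\iota\sqrt{SAHn|\mathcal J|}+C\iota^2H^2S^2A$.

*Fourth term.* Fix $s'$, and let $k^*$ be the last learning wave with $s'\notin\mathcal L_{k^*-1}$, if there is one. We have $x_k\rho_k\le Y_{k-1}$. Using this for the waves $k^*-1$ and $k^*$, and $\rho_k\le1$ for the earlier ones, gives
$$\sum_{k\le k^*}x_k\rho_k\le3\Big(1+\sum_{k\le k^*-2}x_k\Big).$$
For $k\le k^*-2$, we have $s'\notin\mathcal L_{k+1}$. By Lemma 3(a), the total is therefore at most
$$3SAH+3+3n\sum_k\sum_{s'\notin\mathcal L_{k+1}}\sum_z\tilde\mu_k(z)P(s'|z).$$
The innermost sum is the probability that $s'$ is the first state of the episode outside $\mathcal L_{k-1}$. These events are disjoint, so their probabilities sum to at most $\gamma_k$.

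Substitute the four bounds into (16), and subtract $n\sum_kV^k(s_1)$ from both sides. ∎

### C. Group Regret Bounds

**Theorem 1 (Open stream).** Under Assumptions 1 and 2 with $d\ge2$, `MA-RELAY` satisfies, for every geometry and every MDP,
$$
\mathrm{Regret}_G\le C\Big(\iota\sqrt{H^3SAN}+\iota^2H^2n+\iota\,\frac{H^2SW}{d^2}+\iota^3H^3S^2A\Big).
$$

*Proof.* Work on $\mathcal E$. By Lemma 3(c), all references are valid. Let $\epsilon_i$ and $\Delta_i$ be the quantities of phase $i$, and put $E_i=2^iHn\epsilon_i$. Lemma 6 gives
$$\tfrac12E_{i+1}+\tfrac78\Delta_i\le\tfrac18E_i+\mathrm{err}_i,$$
where $\mathrm{err}_i$ denotes the remaining terms of that lemma. For the last phase, we drop the first term on the left. Summing yields
$$\tfrac78\sum_i\Delta_i\le\tfrac14Hn+\sum_i\mathrm{err}_i.$$

There are $O(\iota)$ phases, and their lengths grow geometrically. The idle waves add at most $2Hn$ per phase. Using (10), we obtain
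$$
n\sum_{k=1}^W(V^*-V^{\pi_k})(s_1)\le C\Big(\iota\sqrt{HSAN}+\iota^2Hn+\iota\frac{HSW}{d^2}+\iota^3H^2S^2A\Big). \tag{17}
$$
Because of replay, the expected regret of the ideal process is at most $3/2$ times the expectation of the left side. By Lemmas 1 and 2, the failure of $\mathcal E$ adds only $O(1)$, including any departure from the ideal process. Multiplying by $H$ restores the original units. ∎

In a closed loop, returning vehicles provide a memory that is slow but permanent. We combine it with the following published result.

*Fact ([7, Theorem 1 and Algorithm 1]).* In $T$ sequential episodes, the algorithm MVP satisfies $\sum_t(V^*-V^{\pi^t})(s_1)\le\sqrt{H^3SAT}\,\mathrm{polylog}(SAHT/\delta)$ with probability at least $1-\delta$. It changes its policy only after the visit count of some pair reaches a power of two.

**Theorem 2 (Closed loop).** Under Assumptions 1 and 2 with $d\ge2$, there is an algorithm for the closed loop with
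$$\mathrm{Regret}_G=\tilde O\big(\sqrt{H^3SAIK}+HI+H^4S^2A\big).$$

*Proof.* Let $K_0=\lceil4SAH\iota^2\rceil$, and run `MA-RELAY` for the first $\min\{K,K_0\}$ laps. The proof of Theorem 1 uses only that vehicles move at most one unit per step, so it applies to the loop. It gives the claimed bound for this stage. Suppose now that $K>K_0$.

Each wave at $s_1$ takes over a log from the preceding wave and adds its own trajectories from the previous lap. Thus wave $k$ knows all trajectories of waves up to $k-H$. After one arbitrary lap, which costs at most $HI$, the log determines all the first-stage policies $\pi_j$.

Next, simulate MVP with $T=2N$ and $\delta=1/N$ in rounds, starting with $b=1$. A round has three steps.

1. Assign MVP's current policy to the next $b$ episodes.
2. Wait until these episodes are in the log. At most $I$ other episodes start in the meantime. Each of them follows a uniformly chosen first-stage policy.
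3. Feed the $b$ trajectories to MVP in order, discarding the rest if its policy changes. Reset $b$ to one after a change, and double it otherwise.

For the analysis, complete the final round. The fed trajectories are distributed as in a sequential run of at most $2N$ episodes. Between two policy changes, at most twice as many episodes are assigned as are fed. The assigned episodes therefore have expected regret $\tilde O(\sqrt{H^3SAN})$.

There are at most $SAH\log_2(4N)$ policy changes, and each policy is used in at most $\log_2(4N)$ rounds. So there are at most $K_0$ rounds and at most $IK_0$ waiting episodes. Their expected regret is at most the expectation of $n\sum_{j\le HK_0}(V^*-V^{\pi_j})(s_1)$, which (17) bounds as required. ∎

## VI. Lower Bounds

The lower bounds allow unlimited computation, messages of unlimited size, and shared randomness.

**Theorem 3.** Let $S\ge5$, $A\ge2$ and $H\ge8$. There is an absolute constant $c_0>0$ such that, for every algorithm, each of the following holds for some geometry and MDP satisfying Assumption 1.

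(a) For every $d$, in both the open stream and the closed loop,
$$\mathrm{Regret}_G\ge c_0\min\{HN,\ \sqrt{H^3SAN}+H^2n\}.$$

(b) In the open stream with $d<2$, $\mathrm{Regret}_G\ge HN/4$.

(c) In the open stream with $2\le d\le H/(6\iota)$,
$$\mathrm{Regret}_G\ge c_0\min\{HN,\ H^2SW/(d^2\iota)\}.$$

*Proof.* All instances have a *good* track and a *bad* track, which are never left once entered. The only rewards are one per step on the good track in layers $h>H/2$. In each case we bound the regret averaged over a random instance.

*Latency and part (b).* Let $\xi$ be a uniformly random bit. The parity of a vehicle's first action is its *guess*, and it selects one of two lanes. The lanes continue through layer $\lfloor H/2\rfloor$. Lane $\xi$ then leads to the good track, and the other lane leads to the bad track. A wrong guess loses at least $H/2$.

The first $\lfloor H/2\rfloor$ waves guess before any observation depends on $\xi$. So, even with all states at one position, the regret is at least $\frac14Hn\min\{W,\lfloor H/2\rfloor\}$.

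For (b), place layer $h$ at the point $h$ of the real line. In one message round, information moves back by at most one layer, and its carrier then moves forward by one. Information about $\xi$ therefore never reaches a layer below $\lfloor H/2\rfloor$. Every guess is wrong with probability $1/2$, which proves (b).

*Statistics.* This is a variant of the standard construction [8]. Place all states at one position. Each vehicle stays on a waiting track until it reaches a uniformly random *context*, independently of its actions. The contexts are $S-3$ states in each of the layers $2,\dots,\lfloor H/2\rfloor$. Let $Q\ge SH/10$ be their number, and put
$$\lambda=N/Q,\qquad \Lambda=\max\{\lambda,A\},\qquad \varepsilon=\tfrac1{10}\sqrt{A/\Lambda}.$$
Each context has an independent, uniformly random best action. That action leads to the good track with probability $\frac12+\varepsilon$, and the other actions do so with probability $\frac12$. Otherwise the vehicle enters the bad track.

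Condition on the contexts of all episodes. The $T$ vehicles that reach a given context can be simulated by one sequential bandit learner. By [19, Lemma A.1 and Theorem A.2], such a learner chooses a non-best action at least
$$T-\frac TA-\frac T2\sqrt{-\frac TA\log(1-4\varepsilon^2)}\ \ge\ \frac T2-\frac{\sqrt5\,T^{3/2}}{20\sqrt\Lambda}$$
times in expectation. Since $T$ is binomial with mean $\lambda$,
$$\mathbb ET^{3/2}\le\sqrt{\mathbb ET\,\mathbb ET^2}\le\lambda\sqrt{2\Lambda}.$$
Each context thus has at least $\lambda/4$ such choices in expectation. The regret is at least $H\varepsilon N/8=\frac H{80}\min\{N,\sqrt{AQN}\}$. Together with the latency bound, this proves (a).

*Connectivity.* The geometry will be a graph with its shortest-path distance, so we may round $d$ down to an integer. Put
$$v=\lceil\log_2(4SH^2N)\rceil,\qquad \ell=d(v+4).$$
Then $\ell\le\frac32d\iota\le H/4$.

The graph contains two paths, a *main road* $a_1,\dots,a_H$ and a *terminal road* $b_1,\dots,b_H$. The good and bad tracks both run along the terminal road. For the first $\lfloor H/(4\ell)\rfloor$ values $h=1,1+\ell,1+2\ell,\dots$, join $a_h$ to $b_{h+\ell}$ by $\lfloor(S-3)/2\rfloor$ internally disjoint paths of length $\ell$, called *corridors*. The number of corridors is
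$$\chi\ge SH/(48\ell).$$

At the first interior vertex of a corridor, a vehicle guesses $\xi$ by selecting one of two lanes. The lanes share their positions and lead to the good and bad tracks as before. Each layer has at most $S$ states.

Let $\beta=\min\{n/\chi,1/(2d)\}$. Choose the transition probabilities on the main road so that, regardless of its actions, a vehicle enters each given corridor with probability $\beta/n$. A vehicle that enters none stays on the main road. All positions, and hence all contacts, are then independent of $\xi$ and of the actions.

Give the main road height $0$, the terminal road height $\ell$, and the $y$-th interior vertex of a corridor height $y$. Only observations at height $\ell$ directly involve $\xi$. A guess can therefore depend on $\xi$ only if some chain of messages and vehicle moves leads from height $\ell$ to height $1$. Call such a chain a *leak*.

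In a leak, consider the part strictly between the last point of height at least $\ell-d$ and the next point of height at most $d$. This part stays inside a single corridor. It starts at height at least $\ell-2d$ and ends at height at most $2d$.

Within that corridor, the carrier's wave number equals time minus height, up to a fixed constant. Along this part of the chain, the wave number therefore increases by at least $\ell-4d=vd$, while each message changes it by at most $d$. So there are $v$ consecutive blocks of $d$ waves, each of which sends a vehicle into the corridor.

For a fixed corridor and starting wave, this has probability at most $(d\beta)^v\le2^{-v}$. Since $\beta\ge1/(2SH^2)$, we get
$$N\Pr(\text{leak})\le N\chi W2^{-v}\le\frac{\chi W}{4SH^2}\le\frac{\chi\beta W}2.$$
In expectation, $\chi\beta W$ vehicles enter corridors, and at least half of this expectation comes from the event that there is no leak. On that event, every guess is wrong with probability $1/2$. Therefore
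$$\mathrm{Regret}_G\ge\frac{H\chi\beta W}{8}\ge\frac{HW}8\min\Big\{n,\frac{SH}{144d^2\iota}\Big\}.$$
This proves (c). ∎

Comparing Theorems 1–3 gives the minimax regret, where the worst case is taken over geometries and MDPs.

**Corollary 1.** Let $S\ge5$, $A\ge2$, $H\ge8$ and $d\ge2$.

(a) In the open stream, suppose that $d\le H/(6\iota)$, and that at least one of $W\ge d^2HSA$, $n\ge HS^2A$ and $N\ge H^3S^3A$ holds. Then the minimax group regret is
$$\tilde\Theta\Big(\min\Big\{HN,\ \sqrt{H^3SAN}+H^2n+\frac{H^2SW}{d^2}\Big\}\Big).$$
In particular, if $W\ge d^4A(n+HS)$, the minimax regret per vehicle is $\tilde\Theta\big(H\min\{1,HS/(nd^2)\}\big)$.

(b) In the closed loop, if $I\ge H^3S^2A$ or $IK\ge H^5S^3A$, the minimax group regret is $\tilde\Theta(\sqrt{H^3SAIK}+HI)$.

*Proof.* In each listed regime, the last term of the corresponding upper bound is at most one of the other terms, up to logarithms. If $W\ge d^4A(n+HS)$, then $H^2SW/d^2$ dominates the other terms of Theorem 1, again up to logarithms. ∎

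## VII. Conclusion and Discussion

The value of communication range depends on whether vehicles come back. In a closed loop, a range of two steps of motion already matches a central server, up to logarithms and a term independent of fleet size and time. In an open stream, the same range is the threshold at which information can move upstream. Beyond it, within the regime of Corollary 1(a), the long-run loss per vehicle decreases as $1/(nd^2)$. Doubling the range is then worth as much as quadrupling the traffic, up to logarithms.

Several limitations remain. We do not know whether the additive terms $H^3S^2A$ and $H^4S^2A$ can be removed, as they can for a single agent [7]. The connectivity lower bound uses a general road graph, so the loss may be smaller for Euclidean distance in the plane. Its condition $d\le H/(6\iota)$ also excludes streams whose length is exponential in $H/d$. Finally, the model assumes regular arrivals, reliable links within range, and no physical interaction between vehicles.

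## Appendix

**Lemma 7.** Suppose that, given the past, $X_k$ is binomial with mean $\lambda_k$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-\iota}$:
$$\sum_{j\le k}X_j\ge\frac12\sum_{j\le k}\lambda_j-\iota,\qquad \sum_{j\le k}X_j\le2\sum_{j\le k}\lambda_j+\iota.$$

*Proof.* Conditionally on the past, $\mathbb Ee^{-X_k}\le e^{-\lambda_k/2}$ and $\mathbb Ee^{X_k}\le e^{2\lambda_k}$. Hence $\exp\sum_{j\le k}(\lambda_j/2-X_j)$ and $\exp\sum_{j\le k}(X_j-2\lambda_j)$ are nonnegative supermartingales starting at one. Apply Ville's maximal inequality. ∎
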